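# Solvability of Input Optimization for Discounted Programs with Integer Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic, infinite-horizon discounted programs with finitely many activities, integer rewards, and several integer stocks. The optimal input $I(v)$ is the finite set of minimal states from which the value $v$ can be achieved. For a discount factor $1/k$, $k\ge2$ an integer, we determine all real targets $v$ at which $I(v)$ can be computed from the program: they are the rational numbers, and the computable numbers that are not the optimal value of any program (Theorem 4.2). Thus, the dual problem is solvable at rational targets in every dimension, although a program with two stocks may have no computable optimal policy (Theorem 5.1). For any rational discount factor $\delta$, we show that solvability at all rational targets is equivalent to an arithmetic condition on the optimal values (Theorem 4.3). We leave this condition open when $1/\delta$ is not an integer; it implies that $\sum_j\delta^{j^3}$ is irrational. With one stock, both the primal and the dual problem are solvable for every rational $\delta$ and rational target.

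**Key Words.** Dynamic programming, inverse dynamic programming, discounted programs, integer stocks, vector addition systems, decidability.

## 1. Introduction

A process that turns stocks of resources into a discounted stream of rewards gives rise to two problems:

**(P) Primal Problem.** For a given state $x$, determine the optimal value $V(x)$ and a decision that is optimal at $x$.

**(D) Dual Problem.** For a given target $v$, determine the set $I(v)$ of minimal states from which $v$ can be achieved, together with plans that achieve it.

Ben-Israel and Flåm (Ref. 1), building on the inverse theorems of Iwamoto (Ref. 2), studied (D) for monotone programs with a scalar state. They derived a recursion for $I$, obtained $I(v)$ through successive approximations, and noted in an example that this need be no harder than value iteration. Two questions remain. When can $I(v)$ be found exactly, by a finite computation? And does a solution of (D) yield a solution of (P)?

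This paper treats these questions for deterministic programs with finitely many activities, integer rewards, and any finite number of unbounded integer stocks. Let the discount factor be $\delta=p/q$, in lowest terms. Call a number *regular* if it is rational with denominator prime to $p$. The main result is that, if $v$ is the optimal value of even one program and is not regular, then no algorithm computes $I(v)$ for all programs. Conversely, one algorithm computes $I(v)$ at all rational targets for every program whose rational values, including those at infinite stocks, are regular.

For $\delta=1/k$, the two results classify the solvable targets completely. The dual problem is then solvable at every rational target, while the primal problem is unsolvable already with two stocks. The usual passage from (D) to (P) sets $v=V(x)$, and this target is unsolvable exactly when it is irrational. For other rational $\delta$, the same algorithm settles all rational targets if any algorithm does.

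Stock constraints of this kind have been studied as vector addition systems and energy games. Minimal initial stocks for running forever were computed by Valk and Jantzen (Ref. 3). Long-run average criteria are treated in Refs. 4–6; the undecidability results of Ref. 6 use costs that depend on the stocks. Discounted thresholds on finite graphs, without stocks, are treated in Refs. 7–9. We know of no earlier exact solution that combines discounting with unbounded stocks.

Several tools are borrowed. The bookkeeping of promised values and their denominators is the gap argument of Refs. 7 and 8. The backward iteration on upward closed sets is that of Ref. 10. Two-counter machines are from Ref. 11, and the back-and-forth transfer in Example 5.1 goes back to Ref. 12. The new step is to show that *every* optimal plan with an irregular value must exhaust its stocks repeatedly, in a way that a finite supervisor can verify and use to run an arbitrary computation.

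Section 2 sets out the model. Section 3 gives the algorithm and the one-stock case. Section 4 proves the converse (Theorem 4.1) and the classifications. Section 5 contains two examples.

## 2. Model

A state $x$ consists of a mode in a finite set $\mathbf M$ and stocks $x^1,\dots,x^d\in\mathbb N=\{0,1,\dots\}$. Let $\mathbf X$ be the set of states. We write $x\le y$ if the modes agree and $x^i\le y^i$ for all $i$.

An activity $u\in\mathbf U$ has an initial mode, a terminal mode, a requirement $c(u)$, a net output $w(u)$, and a reward $r(u)$. It is available at $x$ if $x$ is in its initial mode and $x^i\ge c^i(u)$ for all $i$. The next state is then in the terminal mode and has stocks $x^i+w^i(u)$. The following assumptions hold throughout.

**Assumption 2.1. Indivisibility.** The set $\mathbf U$ is finite, and
$$c(u)\in\mathbb N^d,\qquad w(u)\in\mathbb Z^d,\qquad c(u)+w(u)\ge0,\qquad r(u)\in\mathbb Z.$$
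Every mode is the initial mode of an activity with $c(u)=0$.

**Assumption 2.2. Discounting.** The discount factor $\delta=p/q\in(0,1)$ is a fixed rational number in lowest terms.

A *program* is a set of such data. A *trajectory* is an infinite sequence $(x_t,u_t)$ obeying these rules. Its sequence of activities is a *plan*, and its return from time $t$ is
$$J_t:=\sum_{j\ge0}\delta^jr(u_{t+j}).$$
The optimal value $V(x)$ is the maximum of $J_0$ over trajectories starting at $x$. The maximum is attained, and $V$ is nondecreasing. A trajectory is optimal iff its *values* $v_t:=V(x_t)$ satisfy
$$v_{t+1}=\delta^{-1}(v_t-r(u_t)),\qquad t\ge0. \tag{1}$$

We also allow stocks to equal $\infty$, and denote the resulting compact state space by $\overline{\mathbf X}$. An infinite stock imposes no constraint and can be deleted. Hence, each number in $V(\overline{\mathbf X})$ is the value of a state with finite stocks in some program. Such numbers are called *optimal values*.

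Put $B:=\max_u|r(u)|/(1-\delta)$, and let the integer $W\ge1$ bound the absolute values of all entries of $c$ and $w$. If $V^T$ is the optimal return over $T$ periods, then
$$|V-V^T|\le\delta^TB,\qquad V^T(x)=V^T(x\wedge TW), \tag{2}$$
where $x\wedge TW$ is $x$ with each stock truncated at $TW$. Thus, $V$ is continuous on $\overline{\mathbf X}$, and $V(\overline{\mathbf X})$ is compact.

By Dickson's lemma (Ref. 13), every infinite sequence of states contains a pair $x_s\le x_t$ with $s<t$. Consequently, the sets of minimal elements
$$I(v):=\min\{x\in\mathbf X: V(x)\ge v\},\qquad I^+(v):=\min\{x\in\mathbf X:V(x)>v\}$$
are finite. A real target $v$ is *solvable* if some algorithm, given any program, returns $I(v)$.

Along any trajectory, a target $a_s$ set at time $s$ generates *promised values*
$$a_{t+1}=\delta^{-1}(a_t-r(u_t)),\qquad t\ge s, \tag{3}$$
and these satisfy
$$a_s-J_s=\delta^{t-s}(a_t-J_t). \tag{4}$$

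Real numbers that are not regular, including all irrational numbers, are called *irregular*. For a positive integer $b$ prime to $p$, define the finite sets
$$A_b:=b^{-1}\mathbb Z\cap[-B,B],\qquad E_b:=\{\delta^{-1}(a-r(u)):a\in A_b,\ u\in\mathbf U\}\setminus A_b.$$

**Lemma 2.1.** Consider an optimal trajectory in $\overline{\mathbf X}$.

(i) If $v_t$ is regular, so is $v_s$ for every $s\le t$.

(ii) A state that is visited twice has a regular value. The return of any eventually periodic plan is regular.

(iii) Every $e\in E_b$ is irregular or satisfies $|e|>B$. Hence, if $v_s\in A_b$, then either $v_t\in A_b$ for all $t\ge s$, or $v_t$ is irregular for all large $t$.

(iv) If $v_t\in A_b$ for all large $t$, there are $s$, $\ell\ge1$, and $a\in A_b$ such that $x_s\le x_{s+\ell}$, $v_s=a$, and
$$\sum_{j<\ell}\delta^jr(u_{s+j})=(1-\delta^\ell)a. \tag{5}$$
Repeating $u_s,\dots,u_{s+\ell-1}$ forever from time $s$ is then optimal.

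**Proof.** Part (i) follows from $v_s=r(u_s)+\delta v_{s+1}$, since $q$ is prime to $p$. For (ii), note also that
$$(1-\delta^\ell)^{-1}=q^\ell/(q^\ell-p^\ell)$$
is regular.

For (iii), let $a=n/b$. Then,
$$\delta^{-1}(a-r)=q(n-rb)/(pb).$$
This number lies in $b^{-1}\mathbb Z$ if $p$ divides $n-rb$. Otherwise, a prime factor of $p$ survives in its denominator. The second assertion follows from (1) and (i).

For (iv), some $a\in A_b$ occurs infinitely often. Apply Dickson's lemma to the corresponding states, and use (1). The repetition is feasible because $x_s\le x_{s+\ell}$, and its return is $a$ by (5). □

## 3. Input Optimization

We begin with the vector form of the optimality principle of Ref. 1. If $y$ is in the terminal mode of $u$, let $\mathrm{pre}_u(y)$ be the state in the initial mode of $u$ with stocks $\max\{c^i(u),\,y^i-w^i(u)\}$.

**Proposition 3.1.** (i) For every $v$,
$$I(v)=\min\bigcup_{u\in\mathbf U}\{\mathrm{pre}_u(y):y\in I(\delta^{-1}(v-r(u)))\}, \tag{6}$$
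where $y$ is restricted to the terminal mode of $u$. The same holds for $I^+$.

(ii) There is a procedure which, given a program and a computable real $v$, halts if $v\notin V(\overline{\mathbf X})$. Whenever it halts, $I(v)=I^+(v)$, and it returns this set.

**Proof.** The state $\mathrm{pre}_u(y)$ is the least one at which $u$ is available and leads to a state $\ge y$. Thus, (i) restates Bellman's equation.

For (ii), search for a $T$ such that $|V^T(x)-v|>\delta^TB$ for all the finitely many states with stocks at most $TW$. If $v\notin V(\overline{\mathbf X})$, such a $T$ exists by (2) and compactness. For this $T$, the conditions $V(x)\ge v$, $V(x)>v$, and $V^T(x)>v$ are equivalent. Their minimal solutions have stocks at most $TW$. □

The remaining case is that of a target in the range of $V$. We use the following theorem of Ref. 3: *for a given Petri net, one can compute the finite set of minimal markings from which an infinite firing sequence exists.*

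**Theorem 3.1. Exact Input Optimization.** There is an algorithm which, given a program and a rational $v$, halts whenever all rational numbers in $V(\overline{\mathbf X})$ are regular. Whenever it halts, it returns $I(v)$, $I^+(v)$, and for each $x\in I(v)$ an eventually periodic plan from $x$ with return at least $v$.

**Proof.** If $v$ is irregular or $|v|>B$, use Proposition 3.1(ii). Otherwise, $v\in A_b$, where $b$ is the denominator of $v$. Apply Proposition 3.1(ii) to each $e\in E_b$. Under the hypothesis, these calls halt by Lemma 2.1(iii). Once they have halted, we know the sets $I(e)=I^+(e)$ for $e\in E_b$.

A *run* from $(x,a)$, with $a\in A_b$, is a trajectory from $x$ together with the promised values (3), starting from $a_0=a$ and stopped at the first $t$ with $a_t\in E_b$. It is *successful* if it stops with $V(x_t)>a_t$. We assert that (a) and (b) hold.

(a) $V(x)>a$ iff there is a successful run from $(x,a)$.

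(b) $V(x)\ge a$ iff there is a successful run or an infinite run from $(x,a)$.

By (4), a successful run followed by an optimal plan returns more than $a$, and an infinite run returns exactly $a$. Conversely, suppose that $V(x)\ge a$, and follow an optimal plan. Then,
$$V(x_t)-a_t=\delta^{-t}(V(x)-a).$$
If the run never stops, the left side is bounded, so $V(x)=a$. If it stops, then $V(x_t)\ge a_t$, and the inequality is strict because $I(a_t)=I^+(a_t)$. This proves (a) and (b).

Now, iterate (6) simultaneously for all $a\in A_b$, starting from empty sets and keeping the known sets on $E_b$ fixed. The $n$th iterate generates the states that have a successful run of length at most $n$. These upward closed sets increase with $n$, so two successive iterates eventually agree by Dickson's lemma. By (a), we have then obtained $I^+(a)$.

Next, form a Petri net with one place for each stock and one for each element of $\mathbf M\times A_b$. Its transitions are the steps of runs that stay in $A_b$. Compute its minimal markings that admit an infinite firing sequence, and retain those with exactly one token on $\mathbf M\times A_b$. By (b), these and $I^+(v)$ determine $I(v)$.

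Finally, for $x\in I(v)$, enumerate the executable words consisting of a prefix and a cycle of modes with nonnegative net output. Stop when repeating the cycle gives a return at least $v$. If $V(x)>v$, this search succeeds: follow an optimal plan for long enough, and then use a fixed activity without requirement in each mode. If $V(x)=v$, all values along an optimal trajectory are rational, hence regular under the hypothesis. The search then succeeds by Lemma 2.1(iii)–(iv). □

When $p=1$, every rational number is regular, so the algorithm always halts. It also always halts when there is only one stock.

**Corollary 3.1.** Let $d=1$. Then, every number in $V(\overline{\mathbf X})$ is regular. Problem (D) is solvable at all rational targets, and $V(x)$ and all optimal decisions at $x$ can be computed exactly.

**Proof.** If an optimal trajectory visits a state twice, its initial value is regular by Lemma 2.1(i)–(ii). This covers the states with infinite stock.

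Otherwise, the stock tends to infinity. Let $\xi_t$ be $x_t$ with its stock made infinite, and put $\epsilon_t:=V(\xi_t)-V(x_t)$. Then, $\epsilon_t\to0$ by (2). The numbers
$$\epsilon_t-\delta\epsilon_{t+1}=V(\xi_t)-r(u_t)-\delta V(\xi_{t+1})$$
belong to a finite set, so they eventually vanish. From then on, $\epsilon_{t+1}=\epsilon_t/\delta$, which forces $\epsilon_t=0$. Thus, $V(x_t)=V(\xi_t)$ is regular, and so is $V(x_0)$.

Theorem 3.1 now applies. To find $V(x)$, enumerate the rationals $v$ until $V(x)\ge v$ holds and $V(x)>v$ fails. Bellman's equation then identifies the optimal decisions. □

## 4. Unsolvable Targets

We now show that the obstacle met by Theorem 3.1 is met by every algorithm.

**Theorem 4.1.** Let $v$ be an irregular optimal value. Then, $v$ is not a solvable target. Moreover, no algorithm decides, given a program and a state $x$, whether $V(x)=v$. Both assertions hold already for programs with a fixed number of stocks, depending on $v$.

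Fix a program $\mathcal P$, a state $x_0\in\mathbf X$ with $V(x_0)=v$, and an optimal trajectory $\gamma_0$ from $x_0$. All values along $\gamma_0$ are irregular by Lemma 2.1(i).

Let $\Gamma$ be the closure of the set of time shifts of $\gamma_0$ in the compact space $(\overline{\mathbf X}\times\mathbf U)^{\mathbb N}$. By the continuity of $V$, every $\gamma\in\Gamma$ is an optimal trajectory. Denote by $Z(\gamma)$ the set of indices of its infinite stocks.

The first lemma selects trajectories that are not eventually confined to $A_b$, although their limits are.

**Lemma 4.1.** There exist a set $F\subseteq\{1,\dots,d\}$, an integer $b$ prime to $p$, a rational $\eta>0$, and trajectories $\gamma_1,\gamma_2,\ldots\in\Gamma$ with $Z(\gamma_n)=F$ such that:

(i) no value along any $\gamma_n$ lies in $A_b$;

(ii) if $n_j\to\infty$, any sequence of shifts of the $\gamma_{n_j}$ has a subsequence converging to a trajectory $\gamma$ with $Z(\gamma)\supsetneq F$, whose values eventually lie in $A_b$;

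(iii) every value along every $\gamma_n$ is at distance at least $2\eta$ from $E_b$.

**Proof.** Call a set $F$ *tame* if there is a $b$ prime to $p$ such that the values of every $\gamma\in\Gamma$ with $Z(\gamma)=F$ eventually lie in $A_b$. The empty set is not tame, as $\gamma_0$ shows. Let $F$ be maximal among the sets that are not tame. Taking a common multiple, choose one $b$ that serves for all proper supersets of $F$.

Let $S_n$ be the finite set of states whose stocks are infinite on $F$ and at most $n$ elsewhere. Choose a multiple $b_n$ of $b$, prime to $p$, such that $A_{b_n}$ contains every regular number in $V(S_n)$.

Since $F$ is not tame, some $\gamma_n\in\Gamma$ with $Z(\gamma_n)=F$ has values outside $A_{b_n}$ infinitely often. By Lemma 2.1(iii), its values lie in $A_{b_n}$ only finitely often. By Lemma 2.1(ii), it therefore visits each state of $S_n$ only finitely often. After a shift, $\gamma_n$ avoids $S_n$, and its values avoid $A_{b_n}\supseteq A_b$. This gives (i).

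At every time, some stock of $\gamma_n$ outside $F$ exceeds $n$. Compactness and the choice of $b$ now give (ii).

Finally, suppose that values taken along $\gamma_{n_j}$, with $n_j\to\infty$, converge to some $e\in E_b$. By (ii), $e$ is the initial value of an optimal trajectory whose values eventually lie in $A_b$. Hence, $e$ is regular and $|e|\le B$, contrary to Lemma 2.1(iii). Since $E_b$ is finite, (iii) holds after discarding finitely many $\gamma_n$. □

We next describe an event, recognizable with finite memory, which forces a stock to be nearly exhausted. From here on, $L$ denotes a nonempty subset of $\{1,\dots,d\}\setminus F$.

For $a\in A_b$, an *$(L,a)$-loop* is a nonempty word of activities, of length $\ell$ say, such that:

- it returns to its initial mode;
- its total net output is nonnegative outside $F\cup L$;
- its discounted reward is $(1-\delta^\ell)a$.

Let $G(L,a)$ be the finite set of minimal states in $\mathbf X$ from which some $(L,a)$-loop can be executed. Attach one such loop to each element of each $G(L,a)$, and let $\ell^*$ bound their lengths. Put $\kappa:=(1-\delta)\eta/2$, choose an integer $\tau\ge1$ with
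$$\delta^\tau(2B+1)\le\kappa, \tag{7}$$
and set $C:=(\tau+\ell^*)W$. In particular, $\delta^\tau B\le\eta/2$.

An *$L$-test* along a trajectory consists of times $s<t$ and promised values $a_s,\dots,a_t$, linked by (3), such that:

(T1) $a_s,\dots,a_{t-1}\in A_b$ and $a_t\in E_b$;

(T2) $x_s\ge y$ for some $y\in G(L,a_s)$;

(T3) $x_j^i>C$ for all $i\in F$ and $s\le j\le t$;

(T4) $\sum_{j<\tau}\delta^jr(u_{t+j})\le a_t-3\eta/2$.

The test occupies the periods $s,\dots,t+\tau-1$. It involves only lower bounds on stocks and a finite memory of rewards.

**Lemma 4.2.** Suppose that a trajectory of $\mathcal P$ from $x_0$ contains an $L$-test, and that $x_j^i>C$ for all $i\in L$ and $s\le j\le t$. Then,
$$J_0\le v-\kappa\delta^t.$$

**Proof.** By (T4), $a_t-J_t\ge\eta$. Hence, by (4),
$$a_s-J_s\ge\delta^{t-s}\eta. \tag{8}$$

At $x_s$, insert the loop supplied by (T2), with length $\ell$ and net output $\Delta$. Then, execute $u_s,\dots,u_{t-1}$, and continue optimally. This is feasible. Indeed, the stocks outside $F\cup L$ are no smaller than before, and those in $F\cup L$ still exceed $C-\ell^*W=\tau W\ge W$.

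For the same reason, $(x_t+\Delta)\wedge\tau W\ge x_t\wedge\tau W$. By (2) and (7),
$$V(x_t+\Delta)\ge V(x_t)-\kappa\ge J_t-\kappa.$$
The modified return from time $s$ is therefore at least
$$(1-\delta^\ell)a_s+\delta^\ell J_s-\delta^{t-s}\kappa
=J_s+(1-\delta^\ell)(a_s-J_s)-\delta^{t-s}\kappa.$$
By (8) and $(1-\delta)\eta=2\kappa$, this is at least $J_s+\delta^{t-s}\kappa$. Thus, $v\ge J_0+\delta^t\kappa$. □

The next lemma shows that large stocks are always at hand, and that they are tested again and again.

**Lemma 4.3.** For every $N$, there are a trajectory $\gamma\in\Gamma$ with $Z(\gamma)=F$ and a family $\mathcal L$ of sets $L$ such that:

(i) at every time $t$, some $L\in\mathcal L$ satisfies $x_t^i\ge N$ for all $i\in L$;

(ii) for every $L\in\mathcal L$, there are $L$-tests along $\gamma$ starting arbitrarily late.

**Proof.** We assert that the following holds for all large $n$.

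(∗) For every time $t_0$, there is an $L$ such that $\gamma_n$ has $x^i_{t_0}\ge N$ for all $i\in L$ and contains an $L$-test starting at or after $t_0$.

Suppose that (∗) fails at time $t_j$ of $\gamma_{n_j}$, where $n_j\to\infty$. By Lemma 4.1(ii), we may assume that the shifts of $\gamma_{n_j}$ by $t_j$ converge to a trajectory with infinite stocks on $F\cup L$, for some nonempty $L$, and with values eventually in $A_b$.

By Lemma 2.1(iv), this limit executes an $(L,a)$-loop at some time $s$, from a state $\xi$ with $V(\xi)=a\in A_b$. A finite word that can be executed from $\xi$ can also be executed from a finite truncation of $\xi$. Hence, $\xi\ge y$ for some $y\in G(L,a)$.

Let $\xi_j$ be the state of $\gamma_{n_j}$ at time $t_j+s$. For large $j$, we have $y\le\xi_j\le\xi$. Thus, $V(\xi_j)\le a$, and the inequality is strict by Lemma 4.1(i).

Start promised values from $a$ at time $t_j+s$. By (4), their excess over the values of $\gamma_{n_j}$ is positive and grows geometrically. They therefore leave $A_b$ at a first time $t$, and $a_t\in E_b$. By Lemma 4.1(iii), $a_t-v_t\ge2\eta$, which implies (T4). Condition (T3) holds because the stocks in $F$ are infinite.

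We have found an $L$-test. Also, for large $j$, the stocks in $L$ at time $t_j$ exceed $N$. This contradiction proves (∗).

Fix an $n$ satisfying (∗), and let $\mathcal L$ consist of the sets $L$ that have tests starting arbitrarily late along $\gamma_n$. Shift $\gamma_n$ beyond the starting times of all tests for other sets. Then, (i) and (ii) hold. □

**Proof of Theorem 4.1.** A two-counter machine has instructions of three kinds: increment a counter; decrement a counter if it is positive and otherwise take a *zero branch*; halt. Whether such a machine halts from empty counters is undecidable (Ref. 11).

Given a machine $\mathcal M$, we construct a program $\mathcal P_{\mathcal M}$. The finite data chosen above do not depend on $\mathcal M$, so the construction is effective.

*(a) Construction.* Besides the stocks $x^i$ of $\mathcal P$, the new program has a stock $z$ of fuel. For each counter $\nu\in\{1,2\}$ and each $L$, it also has a stock $y_{\nu,L}$ and stocks $g_{\nu,L,i}$, $i\in L$. The latter are updated so that
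$$g_{\nu,L,i}=x^i-(C+1)y_{\nu,L}. \tag{9}$$
Like all stocks, they must remain nonnegative.

A mode of $\mathcal P_{\mathcal M}$ is a mode of $\mathcal P$ together with a state of a finite supervisor. An ordinary activity executes an activity of $\mathcal P$, collects its reward, and makes one step of the supervisor. The supervisor has three stages.

- *Waiting.* It does nothing. At any time, it may choose a family $\mathcal L$ and start simulating.

- *Simulating.* Counter $\nu$ is represented by $\sum_{L\in\mathcal L}y_{\nu,L}$. In one period, the supervisor may do nothing, move one unit from $y_{\nu,L}$ to $y_{\nu,L'}$, or execute the current increment or decrement on one $y_{\nu,L}$, where $L,L'\in\mathcal L$. To take a zero branch for counter $\nu$, it must verify an $L$-test for each $L\in\mathcal L$, one after another, with arbitrary pauses. Throughout the zero branch, all $y_{\nu,L}$ are frozen, while a unit of the other counter may be moved in each period.

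- *Finished.* This stage is entered on reaching the halting instruction. From then on, only the stocks of $\mathcal P$ are updated or required.

Each period of the first two stages consumes one unit of fuel. Tests can be verified in this model, because (T2) and (T3) are requirements, while (T1) and (T4) need only finite memory.

To meet Assumption 2.1, each mode also has an activity *abandon*. It has no requirement, pays an integer below $-B$, and leads to an absorbing mode with zero reward.

Let $\sigma(z)$ be the waiting state determined by $x_0$, all $y_{\nu,L}=0$, relation (9), and fuel $z$. A plan from $\sigma(z)$ that never abandons has the return of a plan of $\mathcal P$ from $x_0$. A plan that abandons returns less than $v$.

*(b) If the supervisor finishes at time $T$, and the underlying trajectory of $\mathcal P$ has $J_0>v-\kappa\delta^T$, then $\mathcal M$ halts.*

Consider an $L$-test within a zero branch for counter $\nu$. It ends by time $T$. By Lemma 4.2, at some time during the test we have $x^i\le C$ for some $i\in L$. By (9), $y_{\nu,L}=0$ at that time. As $y_{\nu,L}$ is frozen, it is zero throughout the branch.

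This holds for every $L\in\mathcal L$, so the counter is empty. Decrements are legitimate because stocks are nonnegative. Hence, the supervisor has followed the true computation of $\mathcal M$.

*(c) If $\mathcal M$ halts, then for large $z$ the supervisor can finish along $\gamma_0$.*

Let $H\ge1$ bound both counters during the computation. Apply Lemma 4.3 with
$$N:=(C+1)H+(4H+2)W,$$
obtaining $\gamma$ and $\mathcal L$. We first run the simulation along $\gamma$.

Divide time into blocks of $2H+1$ periods. At the start of each block, choose $L\in\mathcal L$ whose stocks are all at least $N$. In the first $2H$ periods, move all units of both counters to this $L$. In the last period, execute the current instruction at $L$ if it is an increment or a legitimate decrement.

Units placed at $L$ have left it by the end of the next block, unless $L$ is chosen again. During these two blocks, $x^i\ge(C+1)H$ for all $i\in L$. Hence, the stocks (9) remain nonnegative.

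When a zero branch is due, its counter is empty, so freezing it is no restriction. The required tests are completed in finite time by Lemma 4.3(ii), while the other counter is moved as above. Thus, the supervisor finishes in finite time.

This simulation uses only a finite segment of $\gamma$, and only lower bounds on the stocks in $F$. Since $\gamma$ is a limit of shifts of $\gamma_0$, some segment of $\gamma_0$ has the same activities, the same stocks outside $F$, and sufficiently large stocks in $F$. The supervisor waits for that segment and performs the same simulation there. This proves (c).

*(d) Conclusion.* With finite fuel, every plan from $\sigma(z)$ either abandons or finishes. By (b) and (c),
$$\mathcal M\text{ halts}\iff V_{\mathcal P_{\mathcal M}}(\sigma(z))\ge v\ \text{ for some }z\in\mathbb N.$$
The right side can be read off from the finite set $I(v)$. Hence, $v$ is not solvable.

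For the second assertion, delete the fuel, and add $1$ to the reward paid $\tau$ periods after the supervisor finishes. Waiting forever along $\gamma_0$ returns $v$. If $\mathcal M$ halts, (c) gives a return above $v$.

Suppose that $\mathcal M$ does not halt. A plan that never finishes returns at most $v$. For a plan that finishes at time $T$, replace any later abandonment by an optimal continuation, which can only increase the return. By (b) and (7), the return is then at most
$$v-\kappa\delta^T+\delta^{T+\tau}\le v.$$
Thus, the initial state has value $v$ iff $\mathcal M$ does not halt. In both constructions, the number of stocks is independent of $\mathcal M$. □

The classifications now follow.

**Theorem 4.2. Solvable Targets.** Let $\delta=1/k$, with $k\ge2$ an integer. A real number $v$ is a solvable target iff either $v$ is rational, or $v$ is computable and is not an optimal value. At rational targets, problem (D) is solved by one algorithm, for any number of stocks.

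**Proof.** Here, regular means rational. Rational targets are covered by Theorem 3.1, and computable targets that are not optimal values by Proposition 3.1(ii). Irrational optimal values are unsolvable by Theorem 4.1.

It remains to see that a solvable target is computable. Each number $n\delta^j$, with $n\in\mathbb Z$ and $j\in\mathbb N$, is the value of a state in an explicit program without stocks. Thus, an algorithm for $I(v)$ compares $v$ with each member of this dense set. □

**Theorem 4.3.** For any rational $\delta\in(0,1)$, the following are equivalent:

(i) every rational target is solvable;

(ii) the algorithm of Theorem 3.1 halts for every program and every rational target;

(iii) every rational optimal value is regular;

(iv) in every program, every state with a rational value has an eventually periodic optimal plan.

**Proof.** Theorem 4.1 shows that (i) implies (iii). Theorem 3.1 shows that (iii) implies (ii), and (ii) clearly implies (i).

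Assume (iii). Along an optimal trajectory with rational initial value, all values are rational, hence regular. Then, (iv) follows from Lemma 2.1(iii)–(iv). Conversely, (iv) implies (iii) by Lemma 2.1(ii). □

**Remark 4.1.** We do not know whether these conditions hold for any $\delta=p/q$ with $p>1$. Example 5.1 shows the kind of arithmetic that a proof would have to settle.

## 5. Examples

We first show that solvability of the dual problem does not carry over to the primal. By Corollary 3.1, the number of stocks used here is the least possible.

**Theorem 5.1.** For every rational $\delta\in(0,1)$, there is a program with two stocks and rewards in $\{-1,0,1\}$ for which no computable function assigns an optimal decision to every state.

**Proof.** Let $\varphi$ be a partial computable function, with values in $\{0,1\}$, that has no total computable extension. By Ref. 11, there is a two-counter machine which, started from $(2^n,0)$, halts iff $\varphi(n)$ is defined, and then halts in an instruction labeled $\varphi(n)$.

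Choose $K$ with $\delta^K\le1/4$. The program contains two copies of the machine, numbered $0$ and $1$, and the two stocks serve as counters. In its initial mode, the only decision is which copy to enter.

Each instruction takes $K$ periods, of which the last $K-1$ are idle and pay nothing. In the first period:

- an increment pays $0$;
- a decrement requires one unit and pays $0$;
- a zero branch has no requirement and pays $-1$;
- a halting instruction pays $1$ if its label equals the number of the copy, and $0$ otherwise.

After halting, all rewards are zero.

The rewards following the current instruction contribute at most $\delta^K/(1-\delta^K)\le1/3$ in absolute value. Thus, an available decrement returns at least $-1/3$, whereas the zero branch returns at most $-2/3$. In either copy, the optimal plan therefore follows the true computation.

If $\varphi(n)$ is defined, the two copies yield the same rewards from $(2^n,0)$, except on halting. The unique optimal first decision is then to enter copy $\varphi(n)$. A computable optimal policy would extend $\varphi$, which is impossible. □

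We close with an explicit unsolvable target.

**Example 5.1.** There are two sites, each with a stock of machines and a stock of goods, all initially empty. The mode records which site is active. Three activities are possible:

- move one good from the active site to the other, with reward $0$;
- move one machine from the active site to the other, which also produces six goods there, with reward $0$;
- switch the active site, with no requirement and reward $-1$, which delivers one machine and five goods to the newly active site.

By induction, after the $j$th switch there are $j$ machines and at most $3j^2+2j$ goods. Hence, at most $3j^2+3j$ moves precede the next switch, and the $j$th switch occurs no later than time $j^3-1$. Emptying the active site before each switch attains all these bounds. Therefore,
$$V(x_0)=-\delta^{-1}\sum_{j\ge1}\delta^{j^3}. \tag{10}$$

Along this optimal plan, the value at the $j$th switch is $-\sum_{i\ge j}\delta^{i^3-j^3}$. These numbers are below $-1$ and tend to $-1$, so infinitely many of them are distinct. By Lemma 2.1(iii), they cannot all be regular. By Theorem 4.1, unsolvable optimal values therefore exist for every rational $\delta$.

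For $\delta=1/k$, the number (10) is itself irrational. It is an unsolvable target, although every rational approximation to it is solvable.

For general $\delta$, suppose that (10) is rational. Then, all values along the plan are rational, and one of them is irregular, so Theorem 4.3(iii) fails. Consequently, if problem (D) is solvable at all rational targets, then $\sum_j\delta^{j^3}$ is irrational. As far as we know, this irrationality is open for discount factors such as $2/3$.
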